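# How Many Tailored Exponentials Does a Curved Interface Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tailored finite point operator networks represent a solution on each cell by a few exponentials that solve the local equation. One exponential reproduces a flat layer of any thickness. We determine how many are needed when the interface is curved and the exponents may be learned freely. Consider a cell of size $h$ in $\mathbb R^d$ whose interface has $k$ concave and $d-1-k$ convex principal directions. For diffusion $\varepsilon$ and a fixed tolerance, the least number of exponentials has order $(1+h^2/\sqrt\varepsilon)^{(d-1+k)/2}$. The lower bound allows complex exponents and arbitrarily large coefficients, and real exponents attain it. In the plane, the concave side therefore needs the square of the number needed on the convex side. For real exponents we also find the constant: asymptotically one exponential for each layer width by which the arc departs from its chord. Finally, with $n$ exponentials per cell, the $\varepsilon$-uniform energy error in the plane is at least $ch/\sqrt n$, however the network is trained.

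## 1 Introduction

Thin layers are a persistent difficulty in operator learning for interface problems. The physics-informed tailored finite point operator network (PI-TFPONet) of Du et al. (2024) builds the layers into the reconstruction. In two dimensions it predicts the coefficients of $e^{\pm\mu x}$ and $e^{\pm\mu y}$ on each cell, where $1/\mu$ is the layer width. Its proofs are written in one dimension, and its planar experiments use a straight interface along the grid. The authors suggest learning the local basis as a next step.

For a curved interface, it is natural to keep the exponentials and learn their directions. We ask how many directions a cell then needs. The two sides of one interface give different answers. On the convex side, each exponential peaks at a point of the interface, and the peaks can be added. On the concave side, the layer must be produced by cancellation, which takes many more terms.

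### Contributions

- We determine the order of the minimal basis size in every dimension and for every nondegenerate curvature signature, jointly in $h$ and $\varepsilon$ (Theorem 1).
- We find the exact leading constant for real exponents on a concave planar cell (Theorem 2).
- We prove that a sum with too few terms is exponentially small near a concave point. This bounds the uniform convergence rate of every network with such a reconstruction (Theorem 3 and Corollary 4).

### Related Works

**Tailored solvers.** The method goes back to work including Huang (2009) and Han and Huang (2010). Xiao et al. (2026) use the same four exponentials for varying interface geometries. Polynomial methods resolve curved layers by using thin elements along the boundary (Banjai, Melenk, and Schwab 2020). We study cells that are not adapted to the layer.

**Plane-wave solvers.** The closest work concerns the Helmholtz equation. Parolin, Huybrechs, and Moiola (2023) prove that real directions can force exponentially large coefficients, and that complex directions give stable representations in a disk. Kapita (2026) adapts the directions numerically. Difficulties on nonconvex domains are discussed by Huybrechs and Olteanu (2018). Remark 2.4 of arXiv:2612.29087 observes that no evanescent wave attains its maximum on a concave part of the boundary. We know of no earlier result that determines, from the curvature, the number of terms needed when exponents and coefficients are both free.

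**Exponential sums.** The Turán–Nazarov inequality (Nazarov 1994) and its multivariate form (Fontes-Merz 2006) lose a factor exponential in the number $n$ of generic frequencies. We need a factor $\exp(Cn^{1/k})$ in $k$ variables. We prove such a bound for observation on a surrounding shell, in a matrix-valued form, by combining Prony's annihilating filters with inequalities of Szegő and Mahler. Lemma 5 is a weighted relative of the pointwise Remez inequality of Borwein and Erdélyi (2000). The convex exponent $(d-1)/2$ is familiar from approximation by polytopes (Dudley 1974).

## 2 Preliminary

### Interface Problems

On one side of an interface $\Gamma\subset\mathbb R^d$, $d\ge2$, consider $-\varepsilon\Delta u+bu=f$ with constants $b>0$ and $f$. Subtracting $f/b$ gives
$$\Delta u=\mu^2u,\qquad \mu=\sqrt{b/\varepsilon}.\tag{1}$$
Fix a point of $\Gamma$ where no principal curvature vanishes. Choose coordinates $x=(x',y)$ centered there, with $x'=(s,w)\in\mathbb R^l\times\mathbb R^k$ and $k+l=d-1$. The side under study is $y>\phi(x')$, where $\phi\in C^3$ and
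$$\phi(s,w)=\tfrac12s\cdot As-\tfrac12w\cdot Bw+O(|x'|^3)$$
with $A,B$ positive definite. Thus $s$ contains the convex directions and $w$ the concave ones. Define
$$D_h=\{|x'|_\infty<h,\ \phi(x')<y<h\},\qquad \Gamma_h=\Gamma\cap\overline{D_h},\qquad N=\mu h^2.$$

A *layer* is a family of real solutions $u=u_\mu$ of (1) in a fixed cell $D_{r_0}$, continuous on its closure, such that
$$|u|\le1,\qquad u\to\psi\ \text{uniformly on }\Gamma_{r_0}\text{ as }\mu\to\infty,\qquad\psi(0)>0.$$

For example, let $\Gamma$ be a smooth closed hypersurface inside a cube $\Omega$, and consider
$$-\varepsilon\Delta u+u=0\ \text{in }\Omega\setminus\Gamma,\qquad [u]=1,\quad[\nabla u\cdot\boldsymbol n]=0,\quad u|_{\partial\Omega}=0.\tag{2}$$
Let $\chi$ be a cutoff supported in a tubular neighborhood of $\Gamma$ and equal to one near $\Gamma$. Then, uniformly on the two sides,
$$u=\pm\tfrac12\chi e^{-\mu\operatorname{dist}(x,\Gamma)}+O(1/\mu).\tag{3}$$
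Indeed, the first term satisfies the jump and boundary conditions and has residual $O(1/\mu)$, so the weak maximum principle applies. Hence $\pm u$ is a layer on each side.

### Prior Physical Information

A *tailored sum* with $n$ terms is a function
$$g(x)=\sum_{j=1}^nc_je^{\lambda_j\cdot x},\qquad c_j\in\mathbb C,\quad\lambda_j\in\mathbb C^d,\quad\lambda_j\cdot\lambda_j=\mu^2,$$
where the dot product is bilinear. Every such sum solves (1), and the class is invariant under rigid motions. The basis of PI-TFPONet is the case $\lambda_j=\pm\mu e_i$.

Fix a layer and a tolerance $0<\tau<\psi(0)$. Let $n_{\mathbb C}(h,\mu)$ be the least number of terms in a tailored sum with
$$\|g-u\|_{L^\infty(D_h)}\le\tau.$$
Define $n_{\mathbb R}(h,\mu)$ in the same way with real exponents. Since $g$ may depend on $u$ arbitrarily, lower bounds for these numbers apply to every architecture and every loss.

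## 3 Methods

The construction behind our upper bounds borrows from the method of fundamental solutions (see Barnett and Betcke 2008) and from Gaussian quasi-interpolation (Maz'ya and Schmidt 2007).

**Peak Functions.** Fix $\rho>0$ with $\rho^{-1}I-B$ positive definite, and write $z=(w,y)$. For $p=(s_p,z_p)\in\Gamma$ near $0$, let
$$\theta(p)=(\theta_s,\theta_w,\theta_y)=\frac{(\nabla\phi,-1)}{\sqrt{1+|\nabla\phi|^2}},\qquad \gamma=\sqrt{1-|\theta_s|^2},\qquad \zeta_p=z_p+\frac\rho\gamma(\theta_w,\theta_y).$$
Put $\mathcal K(r)=r^{(1-k)/2}K_{(k-1)/2}(r)$, where $K_\nu$ is the modified Bessel function. Then
$$E_p(x)=e^{\mu\theta_s\cdot(s-s_p)}\,\frac{\mathcal K(\mu\gamma|z-\zeta_p|)}{\mathcal K(\mu\gamma\rho)}\tag{4}$$
solves (1) near $0$. Its trace on $\Gamma$ is a nearly Gaussian peak of width $\mu^{-1/2}$. For $k=0$ it is the single exponential $e^{\mu\theta\cdot(x-p)}$.

**Superposition.** The map $\xi(p)=(\theta_s,\theta_w)$ is a local diffeomorphism on $\Gamma$, because $\nabla^2\phi(0)$ is invertible. For a small $\sigma>0$, set
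$$\mathcal P=\{p\in\Gamma_{3h}:\xi(p)\in\sigma\mu^{-1/2}\mathbb Z^{d-1}\},\qquad V=\sigma^{d-1}\sum_{p\in\mathcal P}\frac{\psi(p)}{J(p)}E_p.\tag{5}$$
The normalizing factor $J$ is given in Appendix A.4. For $N\ge1$, the set $\mathcal P$ has $O(N^{(d-1)/2})$ points, but $\theta_s$ takes only $O(N^{l/2})$ values on it.

**Conversion to Exponentials.** For $k\ge1$ and fixed $\theta_s$, define
$$F_\lambda(w,y)=e^{\lambda\cdot w-y\sqrt{\mu^2\gamma^2-\lambda\cdot\lambda}},\qquad \mathcal V_m(\theta_s)=e^{\mu\theta_s\cdot s}\operatorname{span}\{\partial_\lambda^\alpha F_\lambda|_{\lambda=0}:|\alpha|\le m\}.$$
Replacing derivatives by forward difference quotients shows that every element of $\mathcal V_m(\theta_s)$ is a locally uniform limit of tailored sums with $(m+1)^k$ real exponents. We will show that $m=O(N)$ suffices for all peaks sharing the value $\theta_s$.

## 4 Theoretical Results

Complete proofs are in the Appendix.

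### The Size of the Local Basis

**Theorem 1.** *There are positive constants $h_0,\mu_0,c,C$, independent of $h$ and $\mu$, such that*
$$c\,(1+\mu h^2)^{k+l/2}\le n_{\mathbb C}(h,\mu)\le n_{\mathbb R}(h,\mu)\le C\,(1+\mu h^2)^{k+l/2}$$
*for all $h\le h_0$ and $\mu\ge\mu_0$.*

**Proof sketch.** Section 3 uses $O(N^{l/2})$ groups of $O(N^k)$ exponentials. For the lower bound, we choose about $N^{l/2}$ interface points whose pairwise midpoints lie outside the layer. The values of $g$ at these midpoints form a diagonally dominant matrix. A shift of order $h$ in any concave direction makes the whole matrix $O(e^{-cN})$. Lemma 2 shows that such decay costs $cN^k$ terms for each row.

### The Exact Constant in Two Dimensions

Let $d=2$ and $k=1$, so that $\phi(w)=-\kappa w^2/2+O(|w|^3)$. To leading order, the arc $\Gamma_h$ rises $\kappa h^2/2$ above its chord. Measured in layer widths, this height is
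$$S=\kappa\mu h^2/2.$$

**Theorem 2.** *For every $0<\tau<\psi(0)$,*
$$n_{\mathbb R}(h,\mu)/S\to1\qquad\text{as }h\to0\text{ and }S\to\infty.$$

**Remark.** The limit does not depend on $\tau$. For any fixed $\delta>0$, sums of $(1-\delta)S$ real exponentials are asymptotically no better than the zero function. Sums of $(1+\delta)S$ real exponentials reach any fixed accuracy.

### Uniform Convergence for Singular Perturbation Interface Problems

**Theorem 3.** *Let $k\ge1$. There are positive constants $h_0,c_1,c,C$, depending only on $\phi$, such that every tailored sum with $n$ terms satisfies*
$$\|g\|_{L^2(D_{c_1h})}\le C\exp\big(Cn^{1/k}-c\mu h^2\big)\,\|g\|_{L^2(D_h)}$$
*for all $h\le h_0$ and $\mu>0$.*

**Corollary 4.** *Consider (2) in the plane. Take as cells the squares of a grid of size $h$, cut along $\Gamma$. There are $c,h_0>0$ with the following property. For every $h\le h_0$ and $n\ge1$, there is $\varepsilon\in(0,1)$ such that*
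$$\|u-v\|_{L^2(\Omega)}\ge c\,h/\sqrt n$$
*for every $v$ that is a tailored sum of at most $n$ terms on each cell.*

**Remark.** The broken energy norm of Du et al. (2024) dominates the $L^2$ norm. The uniform $O(h^2)$ accuracy that their Theorem 2 associates with a vanishing loss is therefore unattainable for (2), with any bounded number of learned exponentials per cell.

## 5 Examples

For a fixed small cell and $\varepsilon\to0$, Theorem 1 gives the following orders.

| Position of the cell | $(l,k)$ | Minimal number of exponentials |
|---|---|---|
| Inside a circle | $(1,0)$ | $\varepsilon^{-1/4}$ |
| Outside a circle | $(0,1)$ | $\varepsilon^{-1/2}$ |
| Inside a sphere | $(2,0)$ | $\varepsilon^{-1/2}$ |
| Either side of a saddle | $(1,1)$ | $\varepsilon^{-3/4}$ |
| Outside a sphere | $(0,2)$ | $\varepsilon^{-1}$ |

**Mesh size.** In every case, a bounded number of exponentials suffices exactly when $h=O(\varepsilon^{1/4})$.

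**A cheaper basis.** The sum (5), left unconverted, reaches the tolerance with $O(N^{(d-1)/2})$ functions for every signature (Lemma 3). Using the functions (4) as the local basis thus removes the extra cost of concavity.

**Saddles.** The function $e^{-\mu y+\mu(s+iw)^2}$ solves (1) and has modulus one on $y=s^2-w^2$. Taylor expansion in $s+iw$ approximates it with $O(N)$ exponentials $e^{-\mu y+\lambda(s+iw)}$. The lower bound $N^{3/2}$ for a layer must therefore use the sign of its trace as well as its size.

## 6 Conclusion

The size of a tailored exponential basis is determined by the signs of the principal curvatures. Each convex direction contributes a factor $\sqrt N$ and each concave direction a factor $N$. Learning the exponents cannot improve these orders, whereas Bessel-type peaks can.

Our results concern best approximation at a fixed tolerance, with constant coefficients on each side. They do not address conditioning or training, and we report no numerical experiments. We have not determined the constant in Theorem 2 for complex exponents.

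## References

- Banjai, L.; Melenk, J. M.; and Schwab, C. 2020. hp-FEM for reaction-diffusion equations II. arXiv:2004.10517.
- Barnett, A. H.; and Betcke, T. 2008. Stability and convergence of the method of fundamental solutions for Helmholtz problems on analytic domains. *J. Comput. Phys.* 227.
- Borwein, P.; and Erdélyi, T. 2000. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316.
- Du, T.; Xu, X.; Kong, W.; Li, Y.; and Huang, Z. 2024. Physics-informed tailored finite point operator network for parametric interface problems. arXiv:2409.10284.
- Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Fontes-Merz, N. 2006. A multidimensional version of Turán's lemma. *J. Approx. Theory* 140.
- Han, H.; and Huang, Z. 2010. Tailored finite point method for steady-state reaction-diffusion equations. *Commun. Math. Sci.* 8.
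- Huang, Z. 2009. Tailored finite point method for the interface problem. *Netw. Heterog. Media* 4.
- Huybrechs, D.; and Olteanu, A.-E. 2018. An oversampled collocation approach of the Wave Based Method for Helmholtz problems. arXiv:1802.01090.
- Itzykson, C.; and Zuber, J.-B. 1980. The planar approximation. II. *J. Math. Phys.* 21.
- Kapita, S. 2026. Direction-adaptive plane-wave discontinuous Galerkin methods for the Helmholtz equation. arXiv:2608.18380.
- Mahler, K. 1962. On some inequalities for polynomials in several variables. *J. London Math. Soc.* 37.
- Maz'ya, V.; and Schmidt, G. 2007. *Approximate Approximations.* AMS.
- Nazarov, F. L. 1994. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5.
- Parolin, E.; Huybrechs, D.; and Moiola, A. 2023. Stable approximation of Helmholtz solutions in the disk by evanescent plane waves. arXiv:2202.05658.
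- Pritsker, I. E.; and Varga, R. S. 1998. Weighted polynomial approximation in the complex plane. *Constr. Approx.* 14.
- *Trefftz discontinuous Galerkin methods using evanescent plane waves.* 2026. arXiv:2612.29087.
- Xiao, S.; Li, Y.; Huang, Z.; and Wu, H. 2026. A geometry-aware operator learning framework for interface problems on varying domains. arXiv:2604.04061.

## Appendix A: Additional Theoretical Results

Write $t(x)=y-\phi(x')$ for the height above $\Gamma$. Constants $c,C>0$ are independent of $h,\mu,n$. We always take $h\le1$, so $\mu\ge\mu h\ge N$. In particular, large $N$ forces large $\mu$.

### A.1 Decay Estimate

**Lemma 1.** *Fix $\vartheta\in[1/2,1)$. Let $h$ be small and $\mu$ large, depending on $\vartheta$ and $\phi$. Let $v\in C(\overline{D_h})$ be a real solution of (1) with $|v|\le M$, and let $0\le\beta\le M$. Then, on $\overline{D_{\vartheta h}}$:*

- *if $v\le\beta$ on $\Gamma_h$, then $v\le\beta e^{-\vartheta\mu t}+2dMe^{-(1-\vartheta)\mu h}$;*
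- *if $v\ge\beta$ on $\Gamma_h$, then $v\ge\beta e^{-2\mu t}-4dMe^{-(1-\vartheta)\mu h}$.*

*Proof.* We have
$$\Delta e^{-\alpha\mu t}=\big(\alpha^2\mu^2(1+|\nabla\phi|^2)+\alpha\mu\Delta\phi\big)e^{-\alpha\mu t}.$$
So $e^{-\vartheta\mu t}$ is a supersolution of $-\Delta+\mu^2$, and $e^{-2\mu t}$ is a subsolution. The positive solution
$$Z=\sum_{i=1}^d\big(e^{\mu(x_i-h)}+e^{-\mu(x_i+h)}\big)$$
is at least $1$ on $\partial D_h\setminus\Gamma_h$ and at most $2de^{-(1-\vartheta)\mu h}$ on $\overline{D_{\vartheta h}}$. Compare $v$ with $\beta e^{-\vartheta\mu t}+MZ$ and with $\beta e^{-2\mu t}-2MZ$. ∎

### A.2 A Shell Inequality for Exponential Sums

**Lemma 2.** *Let $k\ge1$ and $G(a)=\sum_{j=1}^ne^{\lambda_j\cdot a}C_j$ for $a\in\mathbb Z^k$. Here $\lambda_j\in\mathbb C^k$, and the $C_j$ are $R\times R$ matrices of rank at most one. Let $m\ge1$ be an integer with $Rm^k\ge2n$. On the unit torus $\mathbb T^k$, put $\widehat G(\zeta)=\sum_{|a|_\infty\le m}G(a)\zeta^a$. Then, in the spectral norm,*
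$$\max_{\mathbb T^k}|\det\widehat G|^{2/R}\le80^{km}\,\max_{\mathbb T^k}\|\widehat G\|\ \max_{m<|a|_\infty\le2m}\|G(a)\|.\tag{6}$$
*In particular, for $R=1$,*
$$|G(0)|\le80^{km}\max_{m<|a|_\infty\le2m}|G(a)|.\tag{7}$$

*Proof.* Denote the two maxima on the right of (6) by $M$ and $\eta$. Let $\mathcal H$ be the space of $\mathbb C^R$-valued sequences supported in $I=\{0,\dots,m-1\}^k$. We identify it with a subspace of $L^2(\mathbb T^k;\mathbb C^R)$, using normalized measure. Let $T$ be the compression to $\mathcal H$ of multiplication by $\widehat G^*\widehat G$. We bound $\det T$ from both sides.

*Upper bound.* The equations $C_j\sum_{a\in I}e^{-\lambda_j\cdot a}p(a)=0$ impose at most $n$ linear conditions on $p\in\mathcal H$. Hence $G*p=0$ on a subspace of at least half the dimension.

Let $G_0$ and $G_1$ be the restrictions of $G$ to $|a|_\infty\le m$ and to $m<|a|_\infty\le2m$, extended by zero. If $(G_0*p)(a)\ne0$, then $a$ is within distance $m$ of one point of $I$, and so within $2m$ of all of them. For $p$ in our subspace, this gives $(G_0*p)(a)=-(G_1*p)(a)$. Therefore
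$$\|G_0*p\|_2\le(4m+1)^k\eta\|p\|_2\le5^{km}\eta\|p\|_2.$$
At least half the eigenvalues of $T$ are thus at most $(5^{km}\eta)^2$, and all are at most $M^2$. It follows that
$$\det T\le(5^{km}\eta M)^{Rm^k}.$$

*Lower bound.* Put $H=\widehat G^*\widehat G+\delta\,\mathrm{Id}$ with $\delta>0$. Jensen's inequality gives $\log\langle Hp,p\rangle\ge\langle(\log H)p,p\rangle$ for unit vectors $p$. Sum this over an orthonormal eigenbasis of $T$. The right side becomes the trace of the compression of $\log H$, which is $m^k\int\log\det H$. Letting $\delta\to0$ gives
$$\log\det T\ge2m^k\int_{\mathbb T^k}\log|\det\widehat G|.$$

Mahler (1962) proved that if a polynomial $f$ has degree at most $L$ in each of $k$ variables, then the sum of the moduli of its coefficients is at most $2^{kL}\exp\int_{\mathbb T^k}\log|f|$. Up to a monomial, $\det\widehat G$ is such a polynomial with $L=2mR$. Hence
$$\det T\ge\big(16^{-km}\max|\det\widehat G|^{2/R}\big)^{Rm^k}.$$
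The two bounds give (6). For $R=1$, use $|G(0)|\le M$ to obtain (7). ∎

### A.3 Proof of Theorem 1: Lower Bound

Let $g$ have $n$ terms and satisfy $|g-u|\le\tau$ on $D_h$. For large $\mu$ we have $g\ne0$, which settles the case of bounded $N$. Assume from now on that $N$ is large.

After reducing $h$ by a bounded factor, we have $\operatorname{Re}g\ge\beta:=(\psi(0)-\tau)/2$ on $\Gamma_h$. Also $|g|\le2$. Apply Lemma 1 with $\vartheta=1/2$ to the functions $\operatorname{Re}(e^{i\alpha}g)$. Since $t\le h$ on $\overline{D_{h/2}}$, we obtain there
$$|g|\le Ce^{-\mu t/2},\qquad\operatorname{Re}g\ge\beta e^{-2\mu t}-Ce^{-\mu h/2}.\tag{8}$$

*Step 1: sample points.* By the implicit function theorem, $\nabla_w\phi(s,w)=0$ has a local solution $w_*(s)$ with $w_*(0)=0$ and $\nabla w_*(0)=0$. The function $\Phi(s)=\phi(s,w_*(s))$ has Hessian $A$ at $0$, so it is uniformly convex nearby.

Let $s_1,\dots,s_R$ be the points of $L\mu^{-1/2}\mathbb Z^l$ with $|s|_\infty\le h/8$, where $L\ge1$ is fixed below. Then
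$$R\ge(\sqrt N/(8L))^l,$$
and $R=1$ if $l=0$. Put
$$p_i=(s_i,w_*(s_i),\Phi(s_i))\in\Gamma,\qquad x_{ij}(w)=\tfrac12(p_i+p_j)+(0,w,0),\quad|w|_\infty\le h/4.$$
Let $(\bar s,\bar w)$ be the first two components of $\frac12(p_i+p_j)$. Convexity of $\Phi$ and concavity of $\phi$ in $w$ give
$$
\begin{aligned}
t(x_{ij}(w))&=\Big[\tfrac12\big(\Phi(s_i)+\Phi(s_j)\big)-\Phi(\bar s)\Big]+\big[\Phi(\bar s)-\phi(\bar s,\bar w+w)\big]\\
&\ge c|s_i-s_j|^2+c|\bar w+w-w_*(\bar s)|^2.
\end{aligned}
$$
For small $h$ we have $|\bar w-w_*(\bar s)|\le|s_i-s_j|$. Together with Taylor's formula at $p_i$, this yields
$$t(x_{ij}(w))\ge c\big(|s_i-s_j|^2+|w|^2\big),\qquad t(x_{ii}(w))\le C|w|^2.\tag{9}$$
In particular, all these points lie in $\overline{D_{h/2}}$.

*Step 2: the case $k=0$.* By (8) and (9), the matrix $[g((p_i+p_j)/2)]$ is strictly diagonally dominant when $L$ is large. Each exponential contributes a matrix of rank at most one. Hence $n\ge R$, as required.

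*Step 3: the case $k\ge1$.* Let $m=\lfloor c_0N\rfloor$, where $c_0\in(0,1)$ is fixed below, and define
$$G(a)_{ij}=g\Big(\tfrac12(p_i+p_j)+\big(0,\tfrac{h}{8m}a,0\big)\Big).$$
This has the form required in Lemma 2. Put $q=\sqrt N/(8m)$. For large $N$ we have $q\le1\le mq$. For $|a|_\infty\le2m$, (8) and (9) give
$$|G(a)_{ij}|\le Ce^{-c\mu|s_i-s_j|^2-cq^2|a|^2},\qquad\operatorname{Re}G(a)_{ii}\ge\beta e^{-Cq^2|a|^2}-Ce^{-N/2}.$$
Summing over $|a|_\infty\le m$, we find for large $N$ that
$$|\widehat G(\zeta)_{ij}|\le Cq^{-k}e^{-c\mu|s_i-s_j|^2},\qquad\operatorname{Re}\widehat G(1,\dots,1)_{ii}\ge cq^{-k}.$$
These constants do not depend on $c_0$ or $L$.

Fix $L$ so large that each off-diagonal row sum is at most half the diagonal lower bound. Gershgorin's theorem and the Schur test then give
$$|\det\widehat G(1,\dots,1)|^{1/R}\ge cq^{-k},\qquad\|\widehat G(\zeta)\|\le Cq^{-k},\qquad\max_{m<|a|_\infty\le2m}\|G(a)\|\le Ce^{-cN}.$$
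If $Rm^k\ge2n$, then (6) implies
$$1\le q^{-k}\le C\,80^{kc_0N}e^{-cN}.$$
This is false for a small fixed $c_0$ and large $N$. Hence $n>Rm^k/2\ge cN^{k+l/2}$. ∎

### A.4 Approximation by Peak Functions

The asymptotic formula $\mathcal K(r)=\sqrt{\pi/2}\,r^{-k/2}e^{-r}(1+O(1/r))$ gives, near $0$,
$$E_p(x)=\Big(\frac\rho{|z-\zeta_p|}\Big)^{k/2}e^{-\mu\Psi_p(x)}\big(1+O(1/\mu)\big),\tag{10}$$
where $\Psi_p(x)=\gamma(|z-\zeta_p|-\rho)-\theta_s\cdot(s-s_p)$.

We have $\Psi_p(p)=0$ and $\nabla\Psi_p(p)=-\theta(p)$. So the function $x'\mapsto\Psi_p(x',\phi(x'))$ and its gradient vanish at $p'$. Its Hessian is continuous in $(p',x')$ and equals the positive definite matrix $\operatorname{diag}(A,\rho^{-1}I-B)$ at $(0,0)$. Moreover, $\partial_y\Psi_p>0$ near $0$. For small $h$ it follows that
$$0<E_p(x)\le Ce^{-c\mu|x'-p'|^2},\qquad p\in\Gamma_{3h},\ x\in\overline{D_{2h}}.\tag{11}$$

Let $Q_p$ be the quadratic form of this Hessian at $x'=p'$. Regard $\xi$ as a function of $p'$, and define
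$$\mathcal G_p(v)=\exp\big(-\tfrac12Q_p(\nabla\xi(p)^{-1}v)\big),\qquad J(p)=\int_{\mathbb R^{d-1}}\mathcal G_p(v)\,dv.$$
The function $J$ is continuous and positive.

**Lemma 3.** *There are $h_0$, $\sigma\in(0,1]$ and $N_0$ such that the function (5) satisfies $\|V-u\|_{L^\infty(D_h)}\le3\tau/4$ for $h\le h_0$ and $N\ge N_0$.*

*Proof.* Since $\xi$ is bi-Lipschitz, (11) gives $|V|\le C$ on $\overline{D_{2h}}$, uniformly in $\sigma\le1$.

For $x\in\Gamma_{2h}$, put $v_p=\sqrt\mu(\xi(p)-\xi(x))$. These points lie in a translate of $\sigma\mathbb Z^{d-1}$. By (11), the terms with $|v_p|>L$ contribute at most $Ce^{-cL^2}$ to $V(x)$, uniformly in $\sigma\le1$.

For fixed $L$ and large $N$, every lattice point with $|v|\le L$ occurs, because its preimage satisfies $|p'-x'|\le CLh/\sqrt N\le h$. For these points, (10) and Taylor's formula give
$$\frac{\psi(p)}{J(p)}E_p(x)-\frac{\psi(x)}{J(x)}\mathcal G_x(v_p)\to0$$
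uniformly as $\mu\to\infty$. Up to this error, the remaining terms form a Riemann sum for $\psi(x)J(x)^{-1}\int_{|v|\le L}\mathcal G_x$.

Choose $L$ large, then $\sigma$ small, and then $N_0$ large. Since $u\to\psi$, we obtain $|V-u|\le\tau/2$ on $\Gamma_{2h}$. Lemma 1 on $D_{2h}$ gives $|V-u|\le\tau/2+Ce^{-\mu h}$ on $D_h$. Increase $N_0$ if necessary. ∎

### A.5 Proof of Theorem 1: Upper Bound

Fix $C_0$ with $|\phi(x')|\le C_0|x'|_\infty^2$. Let $\mathcal R_h\supset D_h$ be the set of $(s,w,y)\in\mathbb R^l\times\mathbb C^k\times\mathbb R$ with
$$|s|_\infty\le h,\qquad|w|_\infty\le2h,\qquad-C_0h^2\le y\le h.$$
For small $h$, $E_p$ extends holomorphically in $w$ to this set. Complex $w$ is needed only for Theorem 2.

**Lemma 4.** *Let $k\ge1$ and $q\ge1$. There is $C_q$ such that, for small $h$, $N\ge1$ and $m\ge C_qN$, each $E_p$ with $p\in\Gamma_{3h}$ is within $Ce^{-qN}$ of an element of $\mathcal V_m(\theta_s(p))$, uniformly on $\mathcal R_h$.*

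*Proof.* Write $\zeta_p=(w^*,y^*-\rho)$, so that $w^*=O(h)$ and $y^*=O(h^2)$. Put $\omega=\sqrt{\mu^2\gamma^2+|\eta|^2}$ for $\eta\in\mathbb R^k$. The fundamental solution of $-\Delta+\mu^2\gamma^2$ in $\mathbb R^{k+1}$ is a multiple of $\mathcal K(\mu\gamma|z|)$, and its Fourier transform in $w$ is $e^{-|y|\omega}/(2\omega)$. Therefore
$$E_p=e^{\mu\theta_s\cdot(s-s_p)}\int_{\mathbb R^k}e^{-i\eta\cdot w^*+y^*\omega}F_{i\eta}(w,y)\,d\pi(\eta),\tag{12}$$
where $\pi$ is the probability measure proportional to $e^{-\rho\omega}\omega^{-1}d\eta$. Estimating the normalizing integral on $|\eta|\le\sqrt\mu$ shows that its density is at most $C\mu^{-k/2}e^{-\rho(\omega-\mu\gamma)}$.

On $\mathcal R_h$, the integrand of (12), including the prefactor, is at most $e^{CN+Ch|\eta|}$ in modulus. Let $T$ be a large constant, and take $h$ so small that $Th\le1/8$ and $\gamma\ge1/2$.

For $|\eta|>T\mu h$, we have
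$$\omega-\mu\gamma\ge\frac{|\eta|^2}{2\mu+|\eta|}\ge\frac{Th|\eta|}3.$$
Once $\rho T/3\ge C+2$, this range contributes at most
$$C\mu^{-k/2}e^{CN}\int_{|\eta|>T\mu h}e^{-2h|\eta|}d\eta\le CN^{-k/2}e^{(C-T)N}.$$
Fix $T$ so that this is at most $Ce^{-qN}$.

On the complex ball $|\lambda|\le2T\mu h\le\mu\gamma/2$, the function $F_\lambda$ is holomorphic in $\lambda$, and its square root has real part in $[0,2\mu]$. Hence $|F_\lambda|\le e^{CTN}$ on $\mathcal R_h$. By Cauchy's estimate on complex lines through $0$, its Taylor polynomial of total degree $m$ has error at most $2^{-m}e^{CTN}$ for $|\lambda|\le T\mu h$.

Insert this polynomial in the part $|\eta|\le T\mu h$ of (12). The result belongs to $\mathcal V_m(\theta_s)$. The other factors are at most $e^{CN}$, so a large $C_q$ gives the claim. ∎

We now complete the proof of Theorem 1. Let $N$ be large. If $k=0$, then $V$ is already a tailored sum with $O(N^{l/2})$ real exponents.

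If $k\ge1$, apply Lemma 4 with $q=1$ and $m=\lceil C_1N\rceil$ to every term of $V$. The total change is $O(N^{(d-1)/2}e^{-N})$, which is at most $\tau/8$ for large $N$. The result lies in a sum of $O(N^{l/2})$ spaces $\mathcal V_m(\theta_s)$. Difference quotients replace it, within $\tau/8$, by a tailored sum with $O(N^{l/2}(m+1)^k)=O(N^{k+l/2})$ real exponents.

This proves the bound for $N$ above some threshold $N_1$. For $N<N_1$, use the larger cell of size $\sqrt{N_1/\mu}$, which is at most $h_0$ when $\mu_0$ is large. ∎

### A.6 Proof of Theorem 2: Lower Bound

**Lemma 5.** *Let $f(X)=\sum_{j=1}^nc_je^{\lambda_jX}$ with real $\lambda_j$, and let $0<\alpha<1$. If $|f(X)|\le e^{-SX^2}$ on $E=\{X\in\mathbb R:\alpha\le|X|\le1\}$, then*
$$|f(0)|\le n\exp\big((n-1)\operatorname{artanh}\alpha-S\alpha\big).$$

*Proof.* We may take the $\lambda_j$ distinct. Choose $X_1,\dots,X_n\in E$ to maximize $|\det(e^{\lambda_iX_j})|\prod_je^{SX_j^2}$. Let $\ell_j$ be the Lagrange functions for these nodes in the span of the exponentials, and put $f_j=e^{-SX_j^2}\ell_j$. Cramer's rule and maximality give $|f_j|\le e^{-SX^2}$ on $E$. Since $|f(0)|\le\sum_j|f_j(0)|$, it suffices to bound each $|f_j(0)|$.

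The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber 1980) states that
$$\det(e^{\lambda_iX_j})=C_n\prod_{i<j}(\lambda_j-\lambda_i)(X_j-X_i)\int_{U(n)}\exp\Big(\sum_{i,j}\lambda_iX_j|U_{ij}|^2\Big)dU,$$
with $C_n>0$ and $dU$ the Haar measure. By Hölder's inequality, the integral is log-convex in each $X_j$. Hence $f_j=HP$, where $P$ is a polynomial of degree $n-1$ and $H>0$ is log-convex with $H(0)=1$.

In particular, $H(X)H(-X)\ge1$. The polynomial $Q$ of degree $n-1$ defined by $Q(X^2)=P(X)P(-X)$ therefore satisfies
$$Q(0)=f_j(0)^2,\qquad|Q(\zeta)|\le e^{-2S\zeta}\quad\text{on }[\alpha^2,1].$$

Let $\mathsf g$ be the Green function of the complement of this segment with pole at infinity. Then $\mathsf g(0)=2\operatorname{artanh}\alpha$. Consider
$$\log|Q(\zeta)|-(n-1)\mathsf g(\zeta)+2S\operatorname{Re}\Big(\zeta-\sqrt{(\zeta-\alpha^2)(\zeta-1)}\Big),$$
with the root asymptotic to $\zeta$ at infinity. This function is subharmonic off the segment and bounded near infinity, and its boundary values are at most $0$. It is therefore at most $0$ at $\zeta=0$, where the root equals $-\alpha$. This gives $\log|f_j(0)|\le(n-1)\operatorname{artanh}\alpha-S\alpha$. ∎

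Now let $g$ have $n$ real exponents and satisfy $|g-u|\le\tau$ on $D_h$. For large $\mu$, we have $|g|\le2$ and $|g(0)|\ge(\psi(0)-\tau)/2$. Fix $\vartheta\in[1/2,1)$. For small $h$ the tangent segment $\{(\vartheta hX,0):|X|\le1\}$ lies in $\overline{D_{\vartheta h}}$, and Lemma 1 gives
$$|g(\vartheta hX,0)|\le2e^{\vartheta\mu\phi(\vartheta hX)}+Ce^{-(1-\vartheta)\mu h}\le Ce^{-\vartheta^4SX^2}.$$
Lemma 5 yields $c\le n\exp(n\operatorname{artanh}\alpha-\vartheta^4S\alpha)$. Hence
$$\liminf\frac{n_{\mathbb R}}S\ge\frac{\vartheta^4\alpha}{\operatorname{artanh}\alpha}.$$
Let $\alpha\to0$ and $\vartheta\to1$. ∎

### A.7 Proof of Theorem 2: Upper Bound

Fix $\Lambda>1$ and put $n=\lceil\Lambda S\rceil$. We compress the approximation of A.5 to $n$ terms, using weighted interpolation in the manner of Pritsker and Varga (1998). All limits are taken as $h\to0$ and $S\to\infty$.

*Step 1: nodes.* The measure
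$$d\nu=\frac{\Lambda+2X^2-1}{\pi\sqrt{1-X^2}}\,dX$$
on $[-1,1]$ is positive and has mass $\Lambda$. Take $X_1,\dots,X_n$ at its equally spaced quantiles, and let $\Pi(X)=\prod_j(X-X_j)$. Locally uniformly off $[-1,1]$,
$$S^{-1}\log|\Pi(X)e^{SX^2}|\to W(X):=\int\log|X-Y|\,d\nu(Y)+\operatorname{Re}X^2.$$
For $X=\cosh(a+i\varphi)$ with $a>0$, the Chebyshev expansion of the logarithm shows that the integral equals $\Lambda(a-\log2)-\frac12e^{-2a}\cos2\varphi$. So, with $W_0=\frac12-\Lambda\log2$,
$$W=W_0+\Lambda a+\tfrac12\sinh2a\cos2\varphi.$$
Since $\Lambda>1$, a small value of $a$ gives an ellipse $\mathcal C\subset\{|X|\le2\}$ on which $W\ge W_0+5\beta$ for some $\beta\in(0,1)$. A smaller value gives an ellipse $\mathcal C'$ on which $W\le W_0+\beta$.

*Step 2: the polynomial to be compressed.* Choose $\rho$ so that $\delta:=1-\kappa\rho=\beta/100$. Construct $V$ by Lemma 3. Apply Lemma 4 with $q=1+2\kappa$ to obtain $\widetilde V\in\mathcal V_m$, where $n\le m\le CS$, with
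$$|V-\widetilde V|\le C\sqrt N\,e^{-N-4S}\quad\text{on }\mathcal R_h.$$
Since $\partial_\lambda^jF_\lambda(w,0)|_{\lambda=0}=w^j$, the map $v\mapsto v(hX,0)$ identifies $\mathcal V_j$ with the polynomials of degree at most $j$. Denote its inverse by $\mathcal U$, and write $\widetilde V=\mathcal UP$.

For $p=(hX_p,\phi(hX_p))$ with $|X_p|\le3$, the definition of $\zeta_p$ gives
$$w^*=\delta hX_p+O(h^2),\qquad y^*=-\tfrac12\delta\kappa h^2X_p^2+O(h^3).$$
For complex $|X|\le2$, we have $E_p(hX,0)=K_0(\mu r)/K_0(\mu\rho)$ with $r=\sqrt{(hX-w^*)^2+(\rho-y^*)^2}$. Expanding the root gives
$$\mu(r-\rho)=S\Big(X^2+\frac\delta{1-\delta}(X-X_p)^2+O(h)\Big).$$
The formula $K_0(z)=\int_0^\infty e^{-z\cosh v}dv$ shows that $|K_0(z)|\le K_0(\operatorname{Re}z)$. Hence
$$|E_p(hX,0)e^{SX^2}|\le Ce^{(50\delta+Ch)S}.$$
Summing the $O(\sqrt N)$ terms and adding the error $V-\widetilde V$, we eventually have
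$$|P(X)e^{SX^2}|\le e^{\beta S}\qquad(|X|\le2).$$

*Step 3: interpolation.* Let $P_n$, of degree less than $n$, interpolate $P$ at the nodes, and put $R=P-P_n$. Hermite's formula reads
$$R(X)e^{SX^2}=\frac1{2\pi i}\oint_{\mathcal C}\frac{\Pi(X)e^{SX^2}}{\Pi(Z)e^{SZ^2}}\,\frac{P(Z)e^{SZ^2}}{Z-X}\,dZ.$$
On $\mathcal C'$, its modulus is at most $e^{-3\beta S+o(S)}\le e^{-2\beta S}$. The same bound holds inside $\mathcal C'$ by the maximum principle.

Fix $r_1>0$ so small that each disk $|Z-X|\le r_1$ with $X\in[-1,1]$ lies inside $\mathcal C'$ and satisfies $|Z^2-X^2|\le\beta$. Cauchy's estimate gives
$$|R^{(j)}(X)|\le j!\,r_1^{-j}e^{-SX^2-\beta S},\qquad X\in[-1,1].\tag{13}$$

*Step 4: extension to the cell.* Write $e^{-y\sqrt{\mu^2-\lambda^2}}=\sum_ja_j(y)\lambda^j$. By Leibniz's rule,
$$(\mathcal UR)(hX,y)=\sum_{j=0}^ma_j(y)h^{-j}R^{(j)}(X).$$
On the circle $|\lambda|=m/(r_1h)=O(\mu h)$, the square root differs from $\mu$ by $O(\mu h^2)$. Therefore
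$$|a_j(y)|\le(r_1h/m)^je^{-\mu y+C\mu h^2|y|}.$$
For small $h$ the last exponent is decreasing in $y$. On $D_h$ it is thus at most its value at $y=\phi(hX)$, which is $SX^2+O(hS)$. With (13) and $j!\le m^j$, we obtain
$$\|\mathcal UR\|_{L^\infty(D_h)}\le(m+1)e^{-\beta S+O(hS)}\to0.$$

So $\mathcal UP_n\in\mathcal V_{n-1}$ is within $3\tau/4+o(1)$ of $u$ on $D_h$. Difference quotients turn it into a sum of $n$ real exponentials within $\tau$ of $u$. Hence $\limsup n_{\mathbb R}/S\le\Lambda$ for every $\Lambda>1$. ∎

### A.8 Proof of Theorem 3

Let $x\in D_{c_1h}$ and $h/8<|w|_\infty\le h/4$. Concavity in $w$ gives
$$t(x+(0,w,0))\ge c|w|^2-|\nabla\phi(x')|\,|w|\ge c'h^2$$
if $c_1\le1/4$ is small. The ball of radius $r=c''h^2$ about this shifted point therefore lies in $D_h$.

For a solution of (1), the mean over a ball of radius $r$ equals the value at the center times the mean of $e^{\mu x_1}$ over $B(0,r)$. This factor is at least $ce^{\mu r/2}$. The Cauchy–Schwarz inequality and Fubini's theorem give
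$$\int_{D_{c_1h}}|g(x+(0,w,0))|^2dx\le Ce^{-\mu r}\int_{D_h}|g|^2.\tag{14}$$

Put $m=\lceil(2n)^{1/k}\rceil$. Inequality (7) gives, for every $x$,
$$|g(x)|^2\le80^{2km}\sum_{m<|a|_\infty\le2m}\Big|g\Big(x+\big(0,\tfrac h{8m}a,0\big)\Big)\Big|^2.$$
Integrate over $D_{c_1h}$ and apply (14) to each of the at most $5^{km}$ terms. ∎

### A.9 Proof of Corollary 4

A smooth closed curve contains a compact arc on which the curvature does not vanish and the tangent is parallel to neither axis. The constants in Theorem 3 are uniform along this arc.

For a small fixed $c_2$ and all small $h$, at least half of the arc lies at distance more than $2c_2h$ from the grid lines. Each square contains a length $O(h)$ of the arc. Hence at least $c/h$ distinct cells on the concave side contain a set $D=D_{c_2h}$, taken in local coordinates at a point of the arc. Let $D'=D_{c_1c_2h}$ in the same coordinates.

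Take $\varepsilon=\mu^{-2}$ with $\mu=C_*n/h^2$, where $C_*\ge1$. By (3),
$$\|u\|_{L^2(D)}\le C\sqrt{h/\mu},\qquad\|u\|_{L^2(D')}\ge c\sqrt{h/\mu},$$
with constants independent of $C_*$. Theorem 3 gives $\|v\|_{L^2(D')}\le\delta\|v\|_{L^2(D)}$, where $\delta\le1$ can be made arbitrarily small, uniformly in $n$, by increasing $C_*$. For a large fixed $C_*$, the triangle inequality gives
$$2\|u-v\|_{L^2(D)}\ge\|u\|_{L^2(D')}-\delta\|u\|_{L^2(D)}\ge c\sqrt{h/\mu}.$$
Squaring and summing over these cells, we obtain $\|u-v\|_{L^2(\Omega)}^2\ge c/\mu\ge c'h^2/n$. ∎
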